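# Near-optimal quantum bounds for estimating market welfare to inverse-polynomial accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum algorithm of Huang and Rebentrost solves a linear Fisher market with $n$ buyers and $n$ goods to additive error $\varepsilon$ in time $\tilde O(n^{3/2}/\varepsilon^2)$, and returns query and sample access to the bids. We ask whether a user who wants only the optimal objective value, or only one sample from near-equilibrium bids, can pay less. For every $\delta>0$, we show that either task needs $n^{3/2-\delta}$ quantum queries at error $n^{-\delta}$. The exponent $3/2$ is therefore optimal among algorithms polynomial in $1/\varepsilon$. For $n$ buyers and $m$ goods, we estimate the value in time $\tilde O((\min(m,n)\sqrt m+\sqrt{mn})/\varepsilon^2)$, assuming QRAM and polynomially bounded input ratios. This is faster on unbalanced markets and optimal in the same sense. The lower bound for square markets also applies to estimating the size of a maximum matching.

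## 1 Introduction

A linear Fisher market consists of $n$ buyers with budgets and $m$ divisible goods. Its equilibrium allocations maximize the Nash social welfare, and so solve the Eisenberg–Gale (EG) convex program [1]. Proportional response dynamics solves this program to additive error $\varepsilon$ in time $\tilde O(mn/\varepsilon)$ [2]. Huang and Rebentrost [3] ran a faulty version of the dynamics on a quantum computer in time $\tilde O(\sqrt{mn\max(m,n)}/\varepsilon^2)$.

Their algorithm returns query and sample access to the bids, which suits a user who needs only a few properties of the equilibrium. Internally, however, it still estimates every price and every utility. *Is this work necessary if one wants only the optimal welfare, or a single sample?*

The quantum lower bounds we know of do not answer this question. Those for matrix scaling [4] and for constructing transport plans [5] require a long output. The $\Omega(n^{3/2})$ bound for bipartite matching [6] requires an exact answer (see also [7]). For estimating only an $n\times n$ transport cost, the bound in [5] is $\Omega(n/\sqrt{1+\varepsilon n})$, which is about $\sqrt n$ at moderate accuracy. Classically, estimating matching size needs almost quadratically many queries [8, 9]. Those proofs follow the subgraph that an algorithm has explored, and do not cover queries in superposition.

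In this work, we determine the complexity of the welfare up to factors polynomial in $1/\varepsilon$ and arbitrarily small powers of the market size. Throughout, let
$$k=\min(m,n),\qquad \mathcal C(m,n)=k\sqrt m+\sqrt{mn}.$$
Table 1 lists the results. In particular, there are no constants $c,C>0$ for which $O(n^{3/2-c}\varepsilon^{-C})$ queries suffice on square markets, even with equal budgets. The lower bound needs inverse-polynomial accuracy, with an exponent as small as one likes. We do not prove it for constant $\varepsilon$.

| Result | Task | General market | $m=n$ |
|---|---|---|---|
| Algorithm of [3] | value, sample | $\tilde O(\sqrt{mn\max(m,n)}/\varepsilon^2)$ | $\tilde O(n^{3/2}/\varepsilon^2)$ |
| Algorithm, Theorem 5 | value | $\tilde O(\mathcal C(m,n)/\varepsilon^2)$ | $\tilde O(n^{3/2}/\varepsilon^2)$ |
| Lower bound, Theorem 4 | value or one sample, $\varepsilon=k^{-\delta}$ | $k^{-\delta}\,\mathcal C(m,n)$ | $n^{3/2-\delta}$ |

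*Table 1: Main results.* Upper bounds are running times with QRAM. The lower bound counts queries, and holds for every fixed $\delta>0$ and all large $k$.

The main ingredient is a secret sharing scheme that hides $N$ bits from all polynomials of degree $N/\log N$, yet is approximately decoded by a minimum cut in a network of size $N^{1+\delta}$.

Several ideas in it come from earlier work. The recursion over levels, and the use of one exceptional neighbour to determine the type of a vertex, are inspired by [8, 9]. Bun and Thaler [10] used recursion to reach almost linear approximate degree. The connection between approximate degree and secret sharing is from Bogdanov et al. [11]; see [12] for recent quantum bounds from moment matching. We also use Spielman's error-reduction codes [13].

## 2 Preliminaries

**Notations.** Logarithms are natural, and $\tilde O$ hides powers of $\log(mn/\varepsilon)$. We write $\mu(G)$ for the size of a maximum matching of $G$. The degree of a real function on $\{\pm1\}^M$ is the degree of its multilinear expansion.

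**Quantum computation.** As in [3], the input is given by quantum query access to its entries, and running times assume QRAM and unit-cost arithmetic. Appendix A lists the subroutines we use. Let $Q(f)$ be the bounded-error quantum query complexity of a partial Boolean function $f$. We need two known facts.

First, the acceptance probability of an algorithm making $d$ queries has degree at most $2d$ [14].

Second, $Q(f\circ g)=\Omega(Q(f)Q(g))$ for partial Boolean functions [15, 16]. Let $\mathrm{Search}_J$ take a $0/1$ array indexed by $\{\pm1\}\times[J]$ with exactly one 1, and return the row containing it. The adversary method [17] gives $Q(\mathrm{Search}_J)=\Omega(\sqrt J)$. Hence
$$Q(f\circ\mathrm{Search}_J)=\Omega\big(Q(f)\sqrt J\big).\tag{1}$$

**Fisher market equilibrium.** The input consists of budgets $B_i\ge0$ with sum 1 and values $v_{ij}\in[0,1]$. Every buyer values some good, and all nonzero entries are at least $1/\mathrm{poly}(mn)$. An allocation $x\ge0$ has $\sum_i x_{ij}=1$ and gives utilities $u_i=\sum_jv_{ij}x_{ij}$. The optimal EG value is
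$$\Phi^*=\min_x\Big(-\sum_iB_i\log u_i\Big).$$
It is attained at equilibrium, where each buyer spends her budget on goods that maximize $v_{ij}/p_j$.

A bid matrix $b\ge0$ has row sums $B_i$ and induces prices $p_j=\sum_ib_{ij}$. The Shmyrev objective $\Psi(b)=\sum_{ij}b_{ij}\log(p_j/v_{ij})$ is minimized by equilibrium bids, with minimum $\Psi^*=\Phi^*+\sum_iB_i\log B_i$ [2, 18].

An *$\varepsilon$-estimator* outputs $\Phi^*$ to within $\varepsilon$ with probability at least $2/3$. An *$\varepsilon$-sampler* outputs one pair $(i,j)$ whose law is within total variation distance $\varepsilon$ of some bid matrix $b$ with $\Psi(b)\le\Psi^*+\varepsilon$. We use $\Psi$ here because the EG objective is unchanged when the columns of $b$ are rescaled, and so says little about $b$ as a distribution.

## 3 Secret sharing decoded by minimum cuts

We first describe the decoders, which will later be turned into markets.

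**Definition 1 (Network).** A *network* has a finite set of nodes, including two special nodes $\top$ and $\bot$, and a multiset of *links* $A\to A'$. The *tails* $A\not\ni\bot$ and the *heads* $A'\not\ni\top$ are nonempty sets of nodes. Two disjoint sets of non-special nodes are designated as inputs and outputs.

A *labelling* $y$ assigns 0 or 1 to every node, with $y(\top)=1$ and $y(\bot)=0$. A link is *cut* if some tail has label 1 and some head has label 0. Let $E(y)$ count the cut links. We call $y$ *stable* if
$$E(y)\le E(y')+\#\{\text{output nodes where }y\ne y'\}$$
for every labelling $y'$ that agrees with $y$ on the inputs.

A *wire* is a pair of nodes $(\mathsf w^+,\mathsf w^-)$. It *carries* $s\in\{\pm1\}$ if $y(\mathsf w^s)=1$ and $y(\mathsf w^{-s})=0$. A wire that does not carry its intended value is *wrong*.

**Definition 2 (Scheme).** For $K\ge1$, an *$(N,T,\eta,K)$-scheme* consists of a randomized encoding of messages $\xi\in\{\pm1\}^N$ by strings $z\in\{\pm1\}^M$, and a network with $M$ input wires and $N$ output wires, such that the following hold.

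1. *Size.* There are at most $KN$ links. Every link containing an input node has that node as its only tail, and has a single head, which is neither special nor an input. The two nodes of an input wire lie in equally many links.
2. *Privacy.* If $F$ has degree $d\le N/\log N$, then $\xi\mapsto\mathbb E[F(z)\mid\xi]$ has degree at most $d/T$.
3. *Decoding.* For every $\xi$, except with probability $Ke^{-c_0N}$, every stable labelling whose inputs carry $z$ has at most $\eta N$ output wires $i$ that fail to carry $\xi_i$.

Here $c_0>0$ is an absolute constant fixed in Appendix C.

**Theorem 1 (Existence of schemes).** *For every $\delta\in(0,1)$ there are $\kappa$ and $N_0$ such that an $(N,T,1/20,\kappa T^\delta)$-scheme exists for all $N\ge N_0$ and $T\ge1$.*

The proof is in Appendices B and C. Its idea is to store each message bit as the answer to whether $D$ signs are all equal, in such a way that any $t$ of the signs reveal nothing. The signs are masked by key bits, which are shared along a graph with few short cycles. The key and the masked signs are then encoded recursively.

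To learn a message bit, a polynomial must read about $t$ key bits, or cancel the masks by reading many signs along cycles. Each key bit enters $D$ equality tests, but on average it is decisive in only $O(1)$ of them. Its decoder therefore needs strengthening only by an absolute constant factor, while privacy improves by a factor of about $t$.

We use Theorem 1 through the following consequence.

**Proposition 2 (Hard graphs).** *Fix $\delta\in(0,1)$, let $N$ be large, and put $r=\lfloor N^{1+\delta}\rfloor$. There are a bipartite graph $G$ with $r$ goods and $n_0\le2r$ buyers, a set $P$ of $N$ edges, disjoint sets of buyers $X_{a,s}$ for $a\in[M]$ and $s\in\{\pm1\}$, and a partial function $f$ on $\{\pm1\}^M$ with the following properties.*

1. *$Q(f)\ge N/(2\log N)$.*
2. *The buyers in $\bigcup X_{a,s}$ have degree one, have distinct neighbours, and do not meet $P$.*
3. *Each graph $G_z=G-\bigcup_aX_{a,-z_a}$ has $r$ buyers. The difference $\mu(G_z)-\mu(G_z-P)$ is at least $0.95N$ if $f(z)=1$, and at most $0.05N$ if $f(z)=-1$.*

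*Proof.* Apply Theorem 1 with exponent $\delta/2$ and $T=N$. Define $f(z)=s$ if, in every stable labelling whose inputs carry $z$, at least $0.95N$ outputs carry $s$. Minimizers of $E$ are stable, so this is unambiguous.

An encoding of $(s,\dots,s)$ has $f(z)=s$ with probability $1-o(1)$. By privacy, an algorithm with at most $N/(2\log N)$ queries accepts the encodings of all messages with the same average probability. This proves property 1.

Add a *probe* link $\mathsf o_i^+\to\bot$ for each output wire $\mathsf o_i$. Let $E_1$ and $E_0$ be the minimum numbers of cut links with and without the probes, when the inputs carry $z$. The corresponding minimizers $y_1$ and $y_0$ are both stable for the original network, and
$$\sum_iy_1(\mathsf o_i^+)\le E_1-E_0\le\sum_iy_0(\mathsf o_i^+).\tag{2}$$

Form a digraph on the links, with an arc from $\ell$ to $\ell'$ if a head of $\ell$ is a tail of $\ell'$. Call a link a source if it has $\top$ or an input labelled 1 as a tail. Call it a sink if it has $\bot$ as a head.

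The cut links of any labelling meet every source–sink path. Conversely, take a set of links that meets all such paths. Label a non-special, non-input node 1 exactly when it is a head of a link reachable from the sources while avoiding the set. Then only links in the set can be cut. By Menger's theorem, $E_1$ is the maximum number of disjoint source–sink paths. The same holds for $E_0$ when the probes are not counted as sinks.

Build $G$ as follows.

- Each link $\ell$ gives a good $\mathrm{in}_\ell$ and a buyer $\mathrm{out}_\ell$, joined by an edge.
- Each arc $(\ell,\ell')$ gives the edge $\mathrm{out}_\ell\,\mathrm{in}_{\ell'}$.
- If $\top$ or an input node is a tail of $\ell$, attach a new buyer to $\mathrm{in}_\ell$. Put this buyer in $X_{a,s}$ if the tail is node $s$ of input wire $a$.
- If $\ell$ is a sink, attach a new good to $\mathrm{out}_\ell$. Put this edge in $P$ if $\ell$ is a probe.

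In $G_z$, the augmenting paths of the matching $\{\mathrm{out}_\ell\,\mathrm{in}_\ell\}$ correspond to source–sink paths. A maximum matching exceeds a given matching by the largest number of disjoint augmenting paths. Hence $\mu(G_z)-\mu(G_z-P)=E_1-E_0$, and (2) gives the claimed gap.

Finally, $G$ has $O(N^{1+\delta/2})$ vertices and $|X_{a,+}|=|X_{a,-}|$. Adding isolated vertices gives the stated sizes. ∎

## 4 Quantum lower bound

When all values are nearly equal, the welfare measures a matching. In this section we allow values above 1, since a common rescaling only shifts $\Phi^*$ and $\Psi$ by a known constant.

**Lemma 3.** *Let $H$ be a bipartite graph with $r$ buyers and $r$ goods, and let $0<\theta\le1$. Set $v_{ij}=e^\theta$ on the edges of $H$ and $v_{ij}=1$ elsewhere. Then*
$$\theta\mu(H)\le\max_x\sum_i\log u_i\le\theta\mu(H)+\theta^2r.$$

*Proof.* For the lower bound, extend a maximum matching to a bijection. For the upper bound, let $c$ be the indicator of a minimum vertex cover, which has size $\mu(H)$ by König's theorem. Since $v_{ij}\le e^{\theta c_i}e^{\theta c_j}$ and $\log t\le t-1$,
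$$\log u_i\le\theta c_i+\sum_jx_{ij}e^{\theta c_j}-1.$$
Sum over $i$ and use $e^\theta-1\le\theta+\theta^2$. ∎

**Theorem 4 (Lower bound for one number or one sample).** *For every $\delta>0$ there is $k_0$ such that, whenever $k=\min(m,n)\ge k_0$, every quantum $k^{-\delta}$-estimator and every quantum $k^{-\delta}$-sampler makes at least $k^{-\delta}\mathcal C(m,n)$ queries. If all budgets are promised to equal $1/n$, at least $k^{1-\delta}\sqrt m$ queries are still needed.*

*Proof.* It suffices to prove the statement with $3\delta$ in place of $\delta$, for $\delta\in(0,1)$. Apply Proposition 2 with $N=\lfloor(k/4)^{1/(1+\delta)}\rfloor$. Then
$$r\le k/4,\qquad N=\Omega(k^{1-\delta}),\qquad N/r\ge k^{-\delta}.$$
Put $\theta=N/(20r)$ and $\varepsilon=k^{-3\delta}$.

For $\lambda\in[0,1]$, give value $e^{\lambda\theta}$ to the edges of $P$, value $e^\theta$ to the other edges of $G$, and value 1 to the non-edges. Let $V_\lambda(z)$ be the maximum of $\sum_i\log u_i$ for the buyers and goods of $G_z$. Since $\theta^2r=\theta N/20$, Lemma 3 gives
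$$V_1(z)-V_0(z)\ \begin{cases}\ge0.9\,\theta N&\text{if }f(z)=1,\\ \le0.1\,\theta N&\text{if }f(z)=-1.\end{cases}\tag{3}$$

Let $\zeta=(\zeta_{a,s,j})$ be an input to $f\circ\mathrm{Search}_J$, and let $z_a$ be the row of the 1 in block $a$. We embed $\zeta$ in a market in two ways. In both, a query to the market costs $O(1)$ queries to $\zeta$.

*Embedding in the values.* Keep all buyers of $G$ and add $J=m-r-1\ge m/2$ new goods. A buyer in $X_{a,s}$ values new good $j$ at $8r\,\zeta_{a,-s,j}$. Buyers outside $\bigcup X_{a,s}$ value the new goods at zero. Thus each buyer outside $G_z$ values exactly one new good, and no buyer in $G_z$ values any.

With unit budgets, this market splits into two parts. In the equilibrium of $G_z$ alone, some good has price at least 1. A buyer of that good must not prefer any other, so every price is at least $e^{-\theta}$. These goods therefore offer anyone at most $e^{2\theta}<8$ units of value per unit of money. If each of the at most $r$ other buyers spends everything on her new good, she gets at least 8. The two equilibria together are thus an equilibrium of the whole market.

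Replace every buyer by $c=\lfloor n/n_0\rfloor$ copies. Let any remaining buyers value only the last good, which nobody else values. With budgets $1/n$, the optimal value satisfies
$$-\Phi^*_\lambda=\omega V_\lambda(z)+(\text{a term independent of }\lambda),\tag{4}$$
where $\omega=c/n\ge1/(4r)$.

*Embedding in the budgets.* Instead, replace each buyer in $X_{a,s}$ by $J=\lfloor n/n_0\rfloor\ge n/k$ copies, the $j$-th having budget $\zeta_{a,s,j}/r$. The other buyers of $G$ have budget $1/r$. Pad with worthless goods and with buyers of budget zero. The buyers with positive budgets are those of $G_z$, so (4) holds with $\omega=1/r$.

*Estimators.* In either embedding, let $\Delta=\omega\theta N\ge k^{-2\delta}/80$, so that $\varepsilon=o(\Delta)$. By (3) and (4), $\Phi_0^*-\Phi_1^*$ is at least $0.9\Delta$ or at most $0.1\Delta$, according to $f(z)$. Hence $O(1)$ runs of an estimator compute $f\circ\mathrm{Search}_J$.

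*Samplers.* Let $\beta(b)$ be the total bid on the copies of $P$. The buyers meeting these edges have total budget at most $\omega N$, so $0\le\theta\beta(b)\le\Delta$. Moreover,
$$\Psi_\lambda(b)=\Psi_0(b)-\lambda\theta\beta(b).$$
It follows that $\psi(\lambda)=-\Psi_\lambda^*$ is nondecreasing and $\Delta$-Lipschitz. Also $\psi(1)-\psi(0)=\Phi_0^*-\Phi_1^*$.

Let $b$ be $\varepsilon$-optimal at $\lambda=1/2$. Evaluating it at $\lambda=0$ and $\lambda=1$ gives
$$\psi(\tfrac12)-\psi(0)-\varepsilon\le\tfrac12\theta\beta(b)\le\psi(1)-\psi(\tfrac12)+\varepsilon.$$
Thus $\theta\beta(b)\ge0.8\Delta-2\varepsilon$ if $f(z)=1$, and $\theta\beta(b)\le0.2\Delta+2\varepsilon$ if $f(z)=-1$. A sampler run at $\lambda=1/2$ therefore hits a copy of $P$ with probability at least $0.7\omega N$ in the first case, and at most $0.3\omega N$ in the second. So $O(1/(\omega N))=O(k^\delta)$ independent runs compute $f\circ\mathrm{Search}_J$.

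By (1), one run of either algorithm needs $\Omega(k^{1-2\delta}\sqrt J/\log k)$ queries. The first embedding has equal budgets and $k\sqrt J=\Omega(k\sqrt m)$. The second has $k\sqrt J\ge\sqrt{kn}$. Since $\mathcal C(m,n)\le2k\sqrt m+\sqrt{kn}$, both claims follow for large $k$. ∎

*Remark.* The theorem also holds for strictly positive values and budgets, as assumed in [3]. Restricting to allocations with all $x_{ij}\ge\gamma/n$ changes $\Phi^*$ by at most $-\log(1-\gamma)$, and makes all utilities at least $\gamma/\mathrm{poly}(mn)$. Take $\gamma=k^{-3}$. Replacing the zeros by a small enough inverse polynomial, and renormalizing $B$, then changes $\Phi^*$ by $o(\Delta)$, which the proof tolerates.

**Corollary 4.1 (Matching size).** *For every $\delta>0$ and all large $n$, estimating the matching number of an $n\times n$ bipartite graph to within $n^{1-\delta}$ requires $n^{3/2-\delta}$ quantum queries to its adjacency matrix.*

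*Proof.* We prove this with $4\delta$ in place of $\delta$, for $\delta<1/4$. Take $N=\lfloor n^{1-3\delta}\rfloor$, so that $r^2/n=o(N)$. Replace $\bigcup X_{a,s}$ by $J\ge n/2$ new buyers, and add isolated goods, so that each side has $n$ vertices.

Give each $w\in X_{a,s}$ an independent uniform shift $h_w\in\mathbb Z_J$. Join new buyer $j$ to the former neighbour of $w$ if $\zeta_{a,s,j+h_w}=1$. By property 2, each adjacency entry depends on at most one entry of $\zeta$.

Up to isolated vertices, the result is $G_z$ with some buyers identified. The expected number of identifications is at most $r^2/J=o(N)$, and each changes the matching number by at most one. Estimates to within $n^{1-4\delta}=o(N)$, with and without $P$, therefore compute $f\circ\mathrm{Search}_J$ with bounded error. Now apply (1). ∎

## 5 Quantum algorithm

To match the lower bound, we keep dual variables only for the smaller side of the market. Define the convex functions
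$$F_1(q)=\log\sum_je^{q_j}+\sum_iB_i\max_j(\log v_{ij}-q_j),\qquad F_2(y)=\log Z(y)-\sum_iB_iy_i,$$
where $Z(y)=\sum_jp_j(y)$ and $p_j(y)=\max_ie^{y_i}v_{ij}$. These are normalized forms of the EG dual [19], and both have infimum $-\Psi^*$. Indeed, Jensen's inequality bounds each below by $\sum_iB_i\log(u_i/B_i)$ for any allocation. Equality holds at equilibrium, with $e^{q_j}=p_j^*$ and $e^{y_i}=B_i/u_i^*$.

Stochastic methods for the EG dual appear in [20]. We use the standard guarantee for stochastic subgradient descent [21]. Start at 0 and take $T$ steps of size $\varepsilon$ along unbiased subgradients of norm at most 2. Then the average iterate satisfies, for every $y^*$,
$$\mathbb EF(\bar y)\le F(y^*)+\frac{\|y^*\|_2^2}{2\varepsilon T}+2\varepsilon.\tag{5}$$

> **Algorithm 1.** Start at 0 and repeat $T=\tilde O(k/\varepsilon^2)$ times:
>
> - If $m\le n$, draw $i\sim B$ and draw $j'$ with probability proportional to $e^{q_{j'}}$. Find $j$ maximizing $v_{ij}e^{-q_j}$. Set $q\leftarrow q+\varepsilon(\mathbf e_j-\mathbf e_{j'})$.
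> - If $n<m$, draw $j$ with probability $p_j(y)/Z(y)$. Find $i$ maximizing $e^{y_i}v_{ij}$. Set $y\leftarrow y+\varepsilon(B-\mathbf e_i)$.
>
> Estimate $\Phi^*$ from the dual objective at the average iterate.

**Theorem 5 (Welfare estimation).** *Let $\varepsilon\in(0,1/2)$, and suppose that the nonzero entries of $B$ and $v$ are at least $1/\mathrm{poly}(mn)$. With QRAM, there is an $\varepsilon$-estimator running in time $\tilde O(\mathcal C(m,n)/\varepsilon^2)$.*

*Proof.* It suffices to obtain expected dual suboptimality $O(\varepsilon)$ in the stated expected time, and then to evaluate to error $O(\varepsilon)$. Markov's inequality and a rescaling of $\varepsilon$ give the claim.

Suppose $m\le n$. The point $q_j^*=\log(p_j^*+\varepsilon/m)$ is $\varepsilon$-optimal and has squared norm $\tilde O(m)$. So (5) gives expected suboptimality $O(\varepsilon)$. Drawing all buyers in advance costs $\tilde O(\sqrt{nT}+T)$ by Lemma A.1. Each step costs $\tilde O(\sqrt m)$, using maximum finding for $j$ and a binary tree for $j'$.

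Normalize $e^{\bar q}$ to sum to 1, add $\varepsilon/m$ to each entry, and call the result $e^{q'}$. This raises $F_1$ by at most $\varepsilon$. Our estimate of $-\Phi^*$ is
$$\log\sum_je^{q'_j}+\mathbb E_{i\sim B}\Big[\log B_i+\max_j(\log v_{ij}-q'_j)\Big].$$
The bracket has absolute value $O(\log(mn/\varepsilon))$, so $\tilde O(1/\varepsilon^2)$ further samples suffice.

Suppose $n<m$. Read all budgets, record $\sum_iB_i\log B_i$, and split buyer $i$ into $\lceil nB_i\rceil$ equal copies. This preserves $F_1$, and hence $\Psi^*$. It leaves at most $2n$ buyers, with budgets in $[1/\mathrm{poly}(mn),1/n]$. Since $B_i\max_jv_{ij}\le u_i^*\le m$, the point $y_i^*=\log(B_i/u_i^*)$ has squared norm $\tilde O(n)$. Again (5) applies. The drift $\varepsilon B$ and the running average are stored implicitly.

To draw the goods, work in phases. A phase starting at $y^0$ draws $s=\lfloor n/\varepsilon\rfloor$ independent proposals from $p(y^0)/Z(y^0)$. It examines them in order, accepting $j$ with probability $p_j(y)/(e\,p_j(y^0))$ at the current $y$. This is at most 1, because a coordinate of $y$ rises by at most $\varepsilon/n$ per step. An accepted proposal has the required conditional law and triggers one step. Evaluating $p_j$ costs $\tilde O(\sqrt n)$, so a phase costs $\tilde O((\sqrt{ms}+s)\sqrt n)$.

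It remains to count the phases. The increases of $\log Z$ total at most $\varepsilon T/n=\tilde O(1/\varepsilon)$. Initially $\log Z\le\log m$, and at all times
$$\log Z(y)\ge-\Psi^*+\sum_iB_iy_i\ge-O(\log mn)-\varepsilon T/n.$$
So the decreases of $\log Z$ also total $\tilde O(1/\varepsilon)$. This bounds the number of phases in which $Z$ falls below $Z(y^0)/e$.

A proposal examined while $Z(y)\ge Z(y^0)/e$ is accepted with probability at least $e^{-2}$. There are at most $e^2T$ such proposals in expectation, and hence $O(1+T/s)=\tilde O(1/\varepsilon)$ other phases. The total expected time is $\tilde O(n\sqrt m/\varepsilon^{3/2}+n^{3/2}/\varepsilon^2)$.

Finally, estimate $Z(\bar y)$ to relative error $\varepsilon$ in time $\tilde O(\sqrt{mn}/\varepsilon)$. This gives $\Psi^*$, and hence $\Phi^*$, to the required accuracy. ∎

## 6 Discussion

**Optimality of faulty proportional response.** The algorithm of [3] gives an $O(\varepsilon)$-sampler if one samples from the iterate after its best one. That iterate is entrywise within a factor $1\pm O(\varepsilon)$ of the exact proportional response to the best iterate. The exact response is $\varepsilon$-optimal for $\Psi$ by [3, Lemma B.3], whose proof does not use the row sums of the earlier bids. On square markets, their algorithm thus has the optimal exponent for both tasks. On unbalanced markets, we have matched Theorem 4 only for the value.

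**Earth mover's distance.** With distance $1/2$ on edges and 1 elsewhere, the earth mover's distance between the two sides of an $n\times n$ graph is $1-\mu/(2n)$ [9]. By Corollary 4.1, estimating it to within $n^{-\delta}/2$ needs $n^{3/2-\delta}$ quantum distance queries.

**Constant accuracy.** The classical bound of [9] holds at a constant accuracy that depends only on $\delta$. Our networks grow by a constant factor at each of logarithmically many levels, which is why we need $\varepsilon=k^{-\delta}$. We leave the quantum bound at constant accuracy open.

## Appendix A: Quantum subroutines

**Lemma A.1.** *Given QRAM and query access to a nonzero vector $w\in\mathbb R_{\ge0}^N$, each of the following can be done with inverse-polynomial failure probability.*

1. *Find a largest entry in time $\tilde O(\sqrt N)$ [22].*
2. *Estimate $\|w\|_1$ to relative error $\varepsilon$ in time $\tilde O(\sqrt N/\varepsilon)$ [3, Appendix A].*
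3. *Draw $s$ independent samples from $w/\|w\|_1$ in time $\tilde O(\sqrt{sN}+s)$ [23].*

The value of a largest entry is unique. After error reduction and uncomputation, item 1 therefore provides the coherent access to $p_j(y)$ used in Theorem 5.

## Appendix B: Building blocks

To *plug* a network $\mathcal N'$ into a network $\mathcal N$, identify the outputs of $\mathcal N'$ with some inputs of $\mathcal N$. Then repeat each link of $\mathcal N'$ exactly $W$ times, where $W\ge1$ bounds the number of links of $\mathcal N$ containing any one identified node. The new outputs are those of $\mathcal N$. The new inputs are those of $\mathcal N'$ and the remaining inputs of $\mathcal N$.

**Lemma B.1 (Composition).** *A stable labelling of the combined network restricts to stable labellings of $\mathcal N$ and $\mathcal N'$.*

*Proof.* Changing non-input labels of $\mathcal N$ affects no link of $\mathcal N'$, which gives the first claim. Now change non-input labels of $\mathcal N'$, including $h$ of its outputs. No final output changes, and at most $Wh$ links of $\mathcal N$ are affected. Stability gives $WE_{\mathcal N'}(y)\le WE_{\mathcal N'}(y')+Wh$. ∎

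The next construction is the classical hazard-free normal form [24].

**Lemma B.2 (Local functions).** *For every $c$ there is $W$ with the following property. Let $\phi_1,\dots,\phi_N$ be nonconstant Boolean functions, each reading at most $c$ variables, with each variable read at most $c$ times. There is a network with at most $WN$ links, in which each input node lies in at most $W$ links, such that in every stable labelling, output wire $i$ carries $s$ whenever the values carried by some of the input wires force $\phi_i=s$.*

*Proof.* An OR gate with inputs $A$ and output $\mathsf o$ consists of four copies of $A\to\mathsf o$ and two copies of $\mathsf o\to\bot$. If $y(\mathsf o)\ne\max_Ay$, flipping $y(\mathsf o)$ lowers $E$ by 2, which contradicts stability. Likewise, four copies of $\mathsf o\to A$ and two copies of $\top\to\mathsf o$ form an AND gate.

For every partial assignment of the variables of $\phi_i$ that forces $\phi_i=s$, take the AND of the corresponding input nodes. Let node $s$ of output wire $i$ be the OR of these gates. Join the two layers by Lemma B.1.

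Suppose the carried values force $\phi_i=s$. Then their own AND gate has label 1. Any AND gate with label 1 is compatible with these values, so it cannot force $-s$. ∎

**Lemma B.3 (Locally sparse graphs).** *For all $D,g\ge1$ there is $\alpha=\alpha(D,g)>0$ such that, for every $N$, some $D$-regular bipartite multigraph on $N+N$ vertices has at most $(1+1/g)|U|$ edges inside every vertex set $U$ with $|U|\le\alpha N$.*

*Proof.* Take $D$ independent random perfect matchings, and fix $U$ of size $u$. At most $Du$ edges start in the left part of $U$. Any $h$ specified ones all end in $U$ with probability at most $(u/N)^h$. So some set of size $u$ violates the bound with probability at most
$$\binom{2N}{u}2^{Du}(u/N)^{(1+1/g)u}\le\big(2^{D+1}e\,\alpha^{1/g}\big)^u.$$
For small $\alpha$ this is at most $4^{-u}$, and the sum over $u\ge1$ is less than 1. ∎

Let $\mathrm{EQ}(\pi)=1$ if all coordinates of $\pi$ are equal, and $\mathrm{EQ}(\pi)=-1$ otherwise.

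**Lemma B.4 (Matching moments).** *For every integer $t\ge1$ and every $\gamma>0$, there are $D$ and distributions $\nu_+,\nu_-$ on $\{\pm1\}^D$ with the following properties. Both are invariant under negation and under permutations of the coordinates. They agree on all monomials of degree at most $t$. Finally, $\Pr_{\nu_s}[\mathrm{EQ}\ne s]\le\gamma$.*

*Proof.* Let $D=tR$ for an integer $R\ge2$. Lagrange interpolation gives coefficients $c_j$ with $F(1)=\sum_{j=0}^tc_jF(jR)$ for all univariate $F$ of degree at most $t$. As $R\to\infty$, the coefficient at $j=0$ tends to 1 and the others tend to 0.

Move the negative terms to the left and normalize. This gives two distributions on $\{0,\dots,D\}$ with equal moments up to order $t$. For large $R$, one is concentrated at 0 and the other at 1.

For $\nu_+$ use the first, and for $\nu_-$ the second, to draw the number of minus signs. Place them uniformly, and multiply the vector by a uniform sign. Given the number drawn, the expectation of a monomial of degree at most $t$ is a polynomial of degree at most $t$ in that number. ∎

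## Appendix C: Construction of the schemes

Fix the absolute constants
$$\eta_0=\min\Big\{\frac1{20},\frac{\alpha(40,121)}{242}\Big\},\qquad L=\Big\lceil\frac{34}{\eta_0}\Big\rceil,\qquad\eta_1=\frac1{16L^2},\qquad c_0=\frac1{2L^2}.$$
We assume $N\ge3$, so that $N/\log N$ is increasing.

In both constructions below, all input wires come from schemes that have been plugged in. The conditions on input links in Definition 2 are therefore inherited. By Lemma B.1, we may analyze the parts of a network separately.

The first construction is an error-reduction code in the style of [13].

**Lemma C.1 (Error reduction).** *There is an absolute constant $C_0\ge1$ such that, for $\eta\le\eta_0$, a $(2N,40T,\eta,K)$-scheme yields an $(N,T,\eta/2,C_0K)$-scheme.*

*Proof.* Take the graph of Lemma B.3 with $D=40$ and $g=121$. Put the message bits on the left. At each right vertex put a check bit, the product of the message bits along its edges. Encode these $2N$ bits with the given scheme. Each has degree at most 40 in $\xi$, which proves privacy.

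To decode, each edge votes for its message bit, using the product of its check bit and the message bits on the other 39 edges at that check. Take the majority of the 40 votes, with a fixed rule for ties. Implement this by Lemma B.2 and plug in the given decoder. There are at most $(W+2WK)N$ links, with $W$ absolute.

Suppose the given decoder succeeds. Let $A$ and $C$ be the sets of wrong message wires and wrong check wires, so that $a=|A|+|C|\le2\eta N$. Call an edge *spoiled* if its check is in $C$, or if another edge at its check ends in $A$. Let $F$ be the set of message vertices with at least 20 spoiled edges. Outside $F$, the correct wires force the correct output.

Let $Z$ consist of $C$ and the neighbours of $A$, so $|Z|\le40a$. All spoiled edges end in $Z$, so $|F|\le2|Z|$. The set $U=A\cup F\cup Z$ thus has size at most $121a\le\alpha(40,121)N$.

Suppose a check in $Z$ receives $s$ spoiled edges from $F$. Its degree inside $U$ is at least $s$. If the check is not in $C$, its degree is also at least 1, and at least 2 when $s\ge1$. In that case it is at least $1+s/2$. Counting the edges inside $U$ gives
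$$|Z|-|C|+10|F|\le(1+\tfrac1{121})|U|\le|A|+|F|+|Z|+a.$$
Hence $|F|\le2a/9\le\eta N/2$. ∎

The second construction increases privacy. What matters is that $C_1$ does not depend on $\tau$, and that $C_2$ and $\eta_2$ do not depend on $g$.

**Lemma C.2 (Masking).** *There is an absolute constant $C_1\ge2$, and for every integer $\tau\ge1$ there are $D$, $\eta_2>0$ and $C_2\ge2$, with the following property. Let $g\ge1$, $T\ge1$ and $N\ge N_0(\tau,g)$. Then an $(N,T/\tau,\eta_1,K_1)$-scheme and a $(DN,T/g,\eta_2,K_2)$-scheme together yield an $(N,T,\eta_0,C_1K_1+C_2K_2)$-scheme.*

*Proof.* Apply Lemma B.4 with $t=\tau+5$ and $\gamma=1/L$ to obtain $D$ and $\nu_\pm$. Put $\eta_2=1/(16LD)$. Take the graph of Lemma B.3 for $(D,g)$, with *data vertices* $i$ on the left and *key vertices* $j$ on the right.

*Encoding.* Choose a uniform key $\rho\in\{\pm1\}^N$. Independently for each $i$, draw a pattern $(\pi_e)_{e\ni i}$ from $\nu_{\xi_i}$. For each edge $e=(i,j)$, set $\sigma_e=\pi_e\rho_j$. Encode $\rho$ with the first scheme and $\sigma$ with the second, using independent randomness.

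*Privacy.* Take a monomial of degree $d\le N/\log N$ in the two encodings. Its expectation given $\rho$ and $\sigma$ factorizes. It is therefore a linear combination of monomials $\prod_{j\in A}\rho_j\prod_{e\in S}\sigma_e$ with
$$|A|\le\tau d/T,\qquad|S|\le gd/T.$$
Given $\xi$, such a monomial has expectation
$$\mathbb E\Big[\prod_{j\in A}\rho_j\prod_{(i,j)\in S}\rho_j\Big]\cdot\prod_i\mathbb E_{\nu_{\xi_i}}\Big[\prod_{e\in S,\ e\ni i}\pi_e\Big].\tag{6}$$
The $i$-th factor depends on $\xi_i$ only if $\deg_S(i)>t$. Let $h$ count these vertices, so that (6) has degree at most $h$.

Suppose (6) is not identically zero. By invariance under negation, no data vertex has $S$-degree 1. Since the key is uniform, every key vertex of $S$-degree 1 lies in $A$. Let $U$ be the set of endpoints of $S$. For large $N$ we have $|U|\le2gN/\log N\le\alpha(D,g)N$. Therefore
$$(t-1)h-|A|\le\sum_{w\in U}(\deg_S w-2)=2|S|-2|U|\le\frac{2|U|}g\le\frac{4|S|}g.$$
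This gives $(\tau+4)h\le(\tau+4)d/T$, as required.

*The decoder.* We build a network $\mathcal M$ with input wires $\mathsf r_j$ for the key and $\mathsf s_e$ for the masked signs. It has an output wire $\mathsf o_{i,a}$ for each $i$ and each $a\in\{\pm1\}$. This wire should carry $+1$ if some edge at $i$ has $\pi_e=a$, and $-1$ otherwise.

The first half of $\mathcal M$ computes the nodes $\mathsf o_{i,a}^+$. It has internal nodes $\mathsf h_j^\pm$ and, for all $a,s\in\{\pm1\}$, the following links:

- $4L$ copies each of $\mathsf r_j^s\to\mathsf h_j^s$ and $\mathsf h_j^s\to\mathsf r_j^s$, for each $j$;
- four copies of $\{\mathsf h_j^{as},\mathsf s_e^{-s}\}\to\{\mathsf o_{i,a}^+,\mathsf s_e^s\}$, for each edge $e=(i,j)$;
- two copies of $\mathsf o_{i,a}^+\to\bot$, for each $i$.

The second half is the mirror image of the first. It uses fresh internal nodes, reverses every link, exchanges $\top$ with $\bot$, and exchanges the two nodes of every wire. Complementing the labels under this correspondence preserves both cut links and carried values. The halves share only input and special nodes, so it suffices to analyze the first.

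Let $y^\circ$ be the ideal labelling, in which all wires carry their intended values and $\mathsf h_j^s$ has the label of $\mathsf r_j^s$. Suppose the inputs are ideal. A link of the second kind with $s=-\sigma_e$ is then always cut. One with $s=\sigma_e$, which we call *active*, behaves as
$$\mathsf h_j^{a\sigma_e}\to\mathsf o_{i,a}^+.$$
Its tail has ideal label 1 exactly when $\pi_e=a$. Hence $y^\circ$ cuts no active link and no link of the first kind.

*Witnesses.* For each $(i,a)$ with $y^\circ(\mathsf o_{i,a}^+)=1$, choose a uniformly random *witness* among the edges at $i$ with $\pi_e=a$. Let $\ell_j$ count the witnesses at key vertex $j$, and put
$$X=\sum_j\max(\ell_j-L,0).$$
By permutation invariance, each edge is a witness with probability at most $2/D$. So $\ell_j$ is a sum of independent variables in $[0,2]$ with total mean at most 2, which gives $\mathbb E\ell_j^2\le8$. Since $\max(\ell-L,0)\le\ell^2/(4L)$, we get $\mathbb EX\le2N/L$.

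Changing the choices at one data vertex changes $X$ by at most 2. By the inequalities of McDiarmid and Hoeffding, except with probability $2e^{-c_0N}$,
$$X\le3N/L\qquad\text{and}\qquad\#\{i:\mathrm{EQ}((\pi_e)_{e\ni i})\ne\xi_i\}\le2N/L.\tag{7}$$

*Decoding errors.* First let $y$ be any labelling of the first half with ideal inputs. Let $H$ count its non-ideal internal nodes. Let $Y$ count the witnesses $e=(i,j)$ whose active link $\mathsf h_j^{\rho_j}\to\mathsf o^+_{i,\pi_e}$ is cut. Let $R_0$ and $R_1$ count the output nodes wrongly labelled 0 and 1, and put $R=R_0+R_1$.

If an output is wrongly labelled 0, then its witness link is cut or has a non-ideal tail. Hence $R_0\le Y+LH+X$, and
$$E(y)-E(y^\circ)\ge4LH+4Y+2R_1-2R_0\ge2R-4X.\tag{8}$$

Now let $y$ be stable, with at most $\eta_1N$ wrong key wires and at most $\eta_2DN$ wrong sign wires. The number of links of the first half that meet wrong input wires is at most
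$$16L\eta_1N+16\eta_2DN=2N/L.$$
Let $y'$ agree with $y$ on the inputs and with $y^\circ$ elsewhere. Correcting the inputs changes each of $E(y)$ and $E(y')$ by at most $2N/L$. Stability and (8) therefore give
$$R\ge E(y)-E(y')\ge2R-4X-4N/L.$$
By (7), $R\le16N/L$. Counting both halves, at most $32N/L$ output wires of $\mathcal M$ are wrong.

Use Lemma B.2 to output $-1$ at position $i$ when both $\mathsf o_{i,1}$ and $\mathsf o_{i,-1}$ carry $+1$, and $+1$ on the other value pairs. On correct wires, this is EQ of the pattern at $i$. Plug $\mathcal M$ into this last layer, and then plug in the two given decoders. If both succeed and (7) holds, at most $34N/L\le\eta_0N$ final outputs are wrong.

*Size.* The network $\mathcal M$ has $O(DN)$ links. Each key node lies in $16L$ of them, and each sign node in 32. The last layer multiplies these numbers by an absolute constant $W$. The total number of links is at most
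$$O(DN)+16LW\cdot K_1N+32W\cdot K_2DN\le(C_1K_1+C_2K_2)N,$$
with $C_1=16LW$ and $C_2=O(D)$. The failure probability is at most $(K_1+K_2+2)e^{-c_0N}\le(C_1K_1+C_2K_2)e^{-c_0N}$. ∎

*Proof of Theorem 1.* We choose the constants in two stages. Let $a_1\ge0$ be an integer with $2^{-a_1}\eta_0\le\eta_1$, and put $\Gamma_1=C_1C_0^{a_1}$. Both are absolute. Choose $\tau$ so large that
$$\lambda_1=40^{a_1}/\tau\qquad\text{satisfies}\qquad\Gamma_1\lambda_1^\delta\le\tfrac12.$$
This fixes $D$, $\eta_2$ and $C_2$. Let $a_2\ge0$ be an integer with $2^{-a_2}\eta_0\le\eta_2$, and put $\Gamma_2=C_2C_0^{a_2}$. Choose $g$ so large that
$$\lambda_2=40^{a_2}/g\qquad\text{satisfies}\qquad\Gamma_2\lambda_2^\delta\le\tfrac12.$$
Both $\lambda_1$ and $\lambda_2$ are at most $1/2$. Set $\lambda=\min(\lambda_1,\lambda_2)$, $\kappa=12\lambda^{-\delta}$ and $N_0=N_0(\tau,g)$.

We show by induction on $\lceil\log_2T\rceil$ that an $(N,T,\eta_0,\kappa T^\delta)$-scheme exists for all $T\ge\lambda$ and all $N\ge N_0$.

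For $T\le1$, take $z=\xi$ and copy each input node to an output node through a one-input OR gate. This uses $12N\le\kappa T^\delta N$ links and makes no errors.

For $T>1$, induction gives a scheme on $2^{a_1}N$ bits with privacy parameter $\lambda_1T$, and a scheme on $2^{a_2}DN$ bits with privacy parameter $\lambda_2T$. Apply Lemma C.1 to them $a_1$ and $a_2$ times respectively. The results meet the hypotheses of Lemma C.2, which gives a scheme with size parameter at most
$$\Gamma_1\kappa(\lambda_1T)^\delta+\Gamma_2\kappa(\lambda_2T)^\delta\le\kappa T^\delta.$$
Since $\eta_0\le1/20$, the theorem follows. ∎
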